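# Peaceman-Rachford splitting with Bregman distance has no dimension-free O(1/k) rate for three-block convex nonseparable optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theory of the three-block Bregman Peaceman-Rachford splitting method (3-BPRSM) of Zhao, Lan and Xu assumes bounded iterates and the Kurdyka-Łojasiewicz property. We study how far it can be improved for convex problems. For every fixed choice of parameters, we construct smooth convex instances on which the objective error after $k$ steps, relative to the squared initial distance to a solution, is at least of order $k^{-1+2\kappa}$ with $\kappa>0$. These instances have $O(\log^2k)$ variables. In Hilbert space the iterates can be unbounded. Conversely, suppose that the relaxation factors satisfy $0<r+s<2$, that the penalty $\beta$ and the kernel modulus $\sigma$ satisfy $\sigma\ge\beta$, and that $\delta^2=L^2/\beta^2+a^2\beta/\sigma$ is small. Here $L$ is the smoothness constant and $a$ bounds the first constraint matrix. Then the dimension-free worst-case rate with a Euclidean kernel is $k^{-1+\Theta(\delta^2)}$. Under the same parameter conditions, every run on a solvable finite-dimensional convex problem converges with finite length, without a boundedness or Kurdyka-Łojasiewicz assumption.

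**Keywords:** Peaceman-Rachford splitting method with Bregman distance, three-block nonseparable optimization, lower bound, finite length, convex interpolation

**MSC 2020:** 90C25, 65K05, 90C60, 41A25

## 1 Introduction

Many models in statistics, machine learning and signal processing consist of several blocks of variables linked by a linear constraint [1]. The basic two-block form is
$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax+y=b.\tag{1.1}$$
For convex $f$ and $g$, the alternating direction method of multipliers (ADMM) and the strictly contractive Peaceman-Rachford splitting method have ergodic rate $O(1/k)$, with constants that do not involve the dimension [2,3]. Convergence persists when a convex quadratic coupling term is added [4,5]. It also persists for a general smooth convex coupling if the algorithm majorizes that term [6].

With three blocks, direct ADMM may diverge on convex problems [7], even when the third matrix is the identity [8]. Smoothness of the last blocks changes the picture. Zhao, Lan and Xu [9] considered the possibly nonconvex model
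$$\min\ f(x)+g(y)+h(z)+l(x,y,z)\quad\text{s.t.}\quad Ax+y+z=b,\tag{1.2}$$
where $x\in\mathbb R^n$, $y,z\in\mathbb R^m$, and $g,h,l$ have Lipschitz gradients. They proposed 3-BPRSM for it. Their Theorems 3.10 and 3.11 give convergence and asymptotic rates for bounded runs, provided that the augmented Lagrange function has the Kurdyka-Łojasiewicz property (KLP).

It is natural to ask whether convexity removes these two hypotheses and restores the two-block rate. The closest result we know is due to Lin, Ma and Zhang [10]. They obtained $O(1/k)$ for multiblock ADMM on a separable convex sharing problem, but still under KLP. Smooth convex functions need not have KLP [11], and exact alternating minimization can fail to converge on them [12]. The classical $O(1/k)$ bound for cyclic block descent involves the size of a level set rather than the initial distance [13]. A recent lower bound for two-block ADMM [14] concerns the KKT residual on nonsmooth problems, not the objective error.

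Our contributions are as follows.

- **(N1)** No fixed parameters give 3-BPRSM a dimension-free $O(1/k)$ objective bound in terms of the initial distance. This holds for the last, best and averaged iterates, even for smooth convex semialgebraic data. The third block and the coupling term each cause a polynomial loss (Theorem 4.3).
- **(N2)** For $0<r+s<2$, $\sigma\ge\beta$ and small $\delta$, we prove an upper bound on convex problems whose loss in the exponent matches (N1) up to a constant factor (Theorem 3.6 and Corollary 4.4).
- **(N3)** Under the same conditions, KLP and boundedness can both be dropped for solvable convex problems in finite dimension $N$ (Theorem 3.5). The length of a run is at most a constant times its initial distance to a solution. This constant must grow at least like $e^{c\sqrt N}$.

Several tools have earlier sources. Averaging over directions to bound a length comes from the theory of self-contracted curves [15,16]. Our induction on dimension is in the spirit of the perceptron cycling theorem [17]. The rate estimate perturbs the analysis of the Bregman proximal method [18]. Moving iterates through ever new directions is familiar from Hundal's example [19], and we build functions by smooth convex interpolation [20,21]. None of our proofs uses a result of [9].

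Section 2 collects the tools. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the examples, and Section 5 lists open questions.

## 2 Preliminaries

We write $\partial$ for the limiting subdifferential and $d(p,P)$ for the distance from a point to a set.

**Definition 2.1.** The Bregman distance of a differentiable convex function $\phi$ is $\Delta_\phi(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle$.

Direct expansion gives the three-point identity
$$\langle\nabla\phi(q)-\nabla\phi(q'),\,q'-p\rangle=\Delta_\phi(p,q)-\Delta_\phi(p,q')-\Delta_\phi(q',q).\tag{2.1}$$

**Lemma 2.2.** [20,21] *Let $p_i,G_i$ be vectors in a real Hilbert space and let $V_i$ be real numbers such that*
$$V_i-V_j-\langle G_j,p_i-p_j\rangle\ge\frac{\|G_i-G_j\|^2}{2L}\quad\text{for all }i,j.\tag{2.2}$$
*Then there is a convex function with $L$-Lipschitz gradient that has value $V_i$ and gradient $G_i$ at each $p_i$. For finitely many data in finite dimension, it can be taken semialgebraic.*

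**Proof.** The function $q\mapsto\sup_i\{\langle q,p_i\rangle-V_i+\|q-G_i\|^2/(2L)\}$ is lower semicontinuous and $1/L$-strongly convex. By (2.2), the supremum at $q=G_j$ is attained at $i=j$, so $p_j$ is a subgradient there. The Fenchel conjugate of this function has the stated properties. □

The next lemma will replace KLP.

**Lemma 2.3.** (Finite length) *Let $c\in(0,1]$ and $w^*,w^0,w^1,\ldots\in\mathbb R^N$. Let $t_k>0$ and let $\nu_k$ be unit vectors. Suppose that $\|w^{k+1}-w^k\|\le t_k$ and that*
$$H_k=\{p:\langle\nu_k,p-w^k\rangle\ge ct_k\}$$
*contains $w^*$ and all $w^j$ with $j>k$. Then $\sum_kt_k\le C(N,c)\|w^0-w^*\|$.*

**Proof.** For a nonempty finite interval $I$ of indices, put $t(I)=\sum_{k\in I}t_k$ and $P_I=\bigcap_{k\in I}H_k$. Call $I$ *$c'$-good* if there are $i\in I$ and $e\in\operatorname{conv}(\{0\}\cup\{\nu_k:k\in I\})$ with
$$\langle e,p-w^i\rangle\ge c't(I)\quad\text{for all }p\in P_I.$$
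Singletons are $c$-good. Let $\operatorname{vol}_j(I)$ be the largest $j$-volume of a parallelepiped spanned by $j$ of the vectors $\nu_k$, $k\in I$.

*Step 1.* We show by induction on $j\le N$ that there are $c_j\in(0,c]$ and $\varepsilon_j>0$, depending only on $j$ and $c$, such that $\operatorname{vol}_{j+1}(I)<\varepsilon_j$ implies that $I$ is $c_j$-good. For $j=0$ this holds vacuously with $c_0=c$ and $\varepsilon_0=1$. For $j\ge1$, set
$$c'=\frac{c_{j-1}}3,\qquad \mu=\frac{(c'/4)^j\varepsilon_{j-1}}{2^{j+1}j!},\qquad \theta=\min\Big\{\frac{c'\mu}8,\frac{\varepsilon_{j-1}}{2j}\Big\},$$
and let $\varepsilon_j=\theta\varepsilon_{j-1}$ and $c_j=c'\mu/4$.

Suppose $\operatorname{vol}_{j+1}(I)<\varepsilon_j$. By induction we may assume $\operatorname{vol}_j(I)\ge\varepsilon_{j-1}$. Then every $\nu_k$, $k\in I$, lies within $\theta$ of the $j$-dimensional subspace $E$ spanned by a maximizing $j$-tuple.

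Cut $I$ from left to right into minimal blocks $B$ with $\operatorname{vol}_j(B)\ge\varepsilon_{j-1}$, and attach any remainder to the last block. Each block is a union of at most three intervals, each of which is a singleton or has $\operatorname{vol}_j<\varepsilon_{j-1}$. The part with the largest $t(\cdot)$ shows that $B$ is $c'$-good, with witnesses $i_B$ and $e_B$.

Choose $k_1,\ldots,k_j\in B$ attaining $\operatorname{vol}_j(B)$, and put
$$Q_B=(1-c'/4)e_B+(c'/4)\operatorname{conv}\{0,\nu_{k_1},\ldots,\nu_{k_j}\}.$$
For $k\in B$ and $p\in P_B$ we have $\langle\nu_k,p-w^{i_B}\rangle\ge-t(B)$. Therefore
$$\langle e,p-w^{i_B}\rangle\ge c't(B)/2\qquad(e\in Q_B,\ p\in P_B).\tag{2.3}$$

The projection of $Q_B$ onto $E$ lies in the unit ball of $E$, whose volume is at most $2^j$. This projection has volume at least $(c'/4)^j(\varepsilon_{j-1}-j\theta)/j!\ge2^j\mu$. By averaging, some point of the ball lies in the projections of the sets $Q_B$ for blocks $B_1<\cdots<B_M$ with $\sum_q t(B_q)\ge\mu t(I)$.

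Choose $e_q\in Q_{B_q}$ projecting to this point, so that $\|e_q-e_M\|\le2\theta$. Write $i_q=i_{B_q}$ and note that $w^{i_{q+1}}\in P_{B_q}$. For $p\in P_I$, (2.3) gives
$$\langle e_M,p-w^{i_1}\rangle=\langle e_M,p-w^{i_M}\rangle+\sum_{q<M}\langle e_M,w^{i_{q+1}}-w^{i_q}\rangle\ge\Big(\frac{c'\mu}2-2\theta\Big)t(I)\ge c_jt(I).$$
This completes the induction. Since $\operatorname{vol}_{N+1}=0$, every $I$ satisfies
$$\max_{i\in I}d(w^i,P_I)\ge c_Nt(I).\tag{2.4}$$

*Step 2.* Normalize $w^*=0$ and $\|w^0\|=1$. Let $j\ge1$ be such that the sequence reaches norm at least $2^j$, and let $I_j$ consist of the indices before this first happens. Then $t(I_j)\ge2^{j-1}$. By (2.4) and $0\in P_{I_j}$, some term $q_j$ of the sequence satisfies
$$c_N2^{j-1}\le d(q_j,P_{I_j})\le\|q_j\|<2^j.$$

If $q_{j'}$ is defined and $j'\ge j+\log_2(2/c_N)$, then $\|q_{j'}\|\ge2^j$. Hence $q_{j'}$ occurs after $I_j$, and the segment $[0,q_{j'}]$ lies in $P_{I_j}$. It follows that the unit vectors $q_j/\|q_j\|$ and $q_{j'}/\|q_{j'}\|$ are at least $c_N/2$ apart.

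The unit sphere contains at most $(1+4/c_N)^N$ points with this separation. Thus $j$, and hence $\sup_k\|w^k\|$, is bounded in terms of $N$ and $c$. Finally, (2.4) gives $c_Nt(I)\le\sup_k\|w^k\|$ for every $I$. □

## 3 Algorithm and convergence analysis

Put $F=g+h+l$, $u=(x,y)$, $v=(x,y,z)$, $\omega=(v,\lambda)$ and $\rho=Ax+y+z-b$. The augmented Lagrange function is
$$\mathcal L_\beta(\omega)=f(x)+F(v)-\langle\lambda,\rho\rangle+\frac\beta2\|\rho\|^2 .$$
As in the theorems of [9], we study the infinite sequence, without a stopping test.

**Algorithm 1.** (3-BPRSM [9]) Given $\omega^0$, for $k=0,1,\ldots$ compute
$$\begin{aligned}
x^{k+1}&\in\operatorname{argmin}_x\{\mathcal L_\beta(x,y^k,z^k,\lambda^k)+\Delta_\phi(x,x^k)\},\\
\lambda^{k+1/2}&=\lambda^k-r\beta(Ax^{k+1}+y^k+z^k-b),\\
y^{k+1}&\in\operatorname{argmin}_y\mathcal L_\beta(x^{k+1},y,z^k,\lambda^{k+1/2}),\\
z^{k+1}&\in\operatorname{argmin}_z\mathcal L_\beta(x^{k+1},y^{k+1},z,\lambda^{k+1/2}),\\
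\lambda^{k+1}&=\lambda^{k+1/2}-s\beta\rho^{k+1}.
\end{aligned}$$

We measure progress by the objective on the feasible set,
$$\Psi(u)=f(x)+F(x,y,b-Ax-y).$$

**Assumption 3.1.**

(i) $f$ is proper and lower semicontinuous, $\nabla F$ is $L$-Lipschitz with $L>0$, and $\|A\|\le a$.

(ii) $\phi$ is $\sigma$-strongly convex and $\nabla\phi$ is $L_\phi$-Lipschitz.

(iii) $\Psi$ is convex and attains its minimum $\Psi^*$.

Let $\Omega^*$ be the set of points $\omega^*=(v^*,\nabla_zF(v^*))$ such that $v^*$ solves (1.2). Put $\tau=r+s$ and
$$\delta^2=\frac{L^2}{\beta^2}+\frac{a^2\beta}{\sigma}.$$

**Assumption 3.2.** $0<\tau<2$, $\sigma\ge\beta$ and $\delta\le\delta_0$. Here $\delta_0\in(0,1]$ is a sufficiently small constant that depends only on $r,s$ and is fixed by the proofs below.

Under these assumptions all three subproblems are strongly convex, so the iteration is well defined.

**Remark 3.3.** Write $X_k=x^{k+1}-x^k$, $Y_k=y^{k+1}-y^k$ and
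$$\chi^k=\lambda^k-\nabla_zF(v^k)-(1-s)\beta\rho^k.$$
The $z$-step gives $\lambda^{k+1/2}=\nabla_zF(v^{k+1})+\beta\rho^{k+1}$, so $\chi^k=0$ for $k\ge1$. Eliminating the multipliers from the first three updates gives
$$\beta\rho^{k+1}=(1-\tau)\beta\rho^k-r\beta AX_k-\nabla_zF(v^{k+1})+\nabla_zF(v^k)+\chi^k,\tag{3.1}$$
$$\begin{aligned}0\in{}&\partial f(x^{k+1})+\nabla_xF(x^{k+1},y^k,z^k)-A^\top\nabla_zF(v^{k+1})+\nabla\phi(x^{k+1})-\nabla\phi(x^k)\\&+\beta A^\top\big[(1-r)(\rho^k+AX_k)-\rho^{k+1}\big],\end{aligned}\tag{3.2}$$
$$0=\nabla_yF(x^{k+1},y^{k+1},z^k)-\nabla_zF(v^{k+1})+\beta(AX_k+Y_k+\rho^k-\rho^{k+1}).\tag{3.3}$$

In Lemma 3.4 and in the proofs of this section, we use the variables $\sqrt\sigma x$, $\sqrt\beta y$, $\sqrt\beta z$ and $\lambda/\sqrt\beta$. In these variables $\beta=\sigma=1$, $\|A\|\le\delta$, and $\nabla F$ is $\delta$-Lipschitz.

Constants $c,C,C_i$ in this section depend only on $r,s$. Constants $K$ may also depend on the original $\beta,\sigma,L_\phi,L,a$, but not on the dimension. Fix $\omega^*\in\Omega^*$ and any $R>\|\omega^0-\omega^*\|$. Put $\Phi(u)=\phi(x)+\frac12\|y\|^2$ and $d_k=\|u^{k+1}-u^k\|$.

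**Lemma 3.4.** *Under Assumptions 3.1 and 3.2, there are $\vartheta=\vartheta(r,s)>0$, numbers $\pi_k>0$ and subgradients $p^{k+1}\in\partial\Psi(u^{k+1})$ with the following properties, where $t_k=d_k+\pi_k$.*

(i) *$\pi_0\le CR/\delta$, $\ \pi_{k+1}\le Ct_k$ and $\|\rho^k\|\le\delta\pi_k$.*

(ii) *$\|p^{k+1}+\nabla\Phi(u^{k+1})-\nabla\Phi(u^k)\|\le C\delta t_k$.*

(iii) *Let $W(u,\pi)=\Psi(u)-\Psi^*+\vartheta\pi^2/2$, $w^k=(u^k,\pi_k)$ and $\gamma^{k+1}=(p^{k+1},\vartheta\pi_{k+1})\in\partial W(w^{k+1})$. Then*
$$W(w^k)-W(w^{k+1})\ge\langle\gamma^{k+1},w^k-w^{k+1}\rangle\ge ct_k^2.$$

**Proof.** We have $\|v^{k+1}-v^k\|\le C(d_k+\|\rho^k\|+\|\rho^{k+1}\|)$. Let $q=(1+|1-\tau|)/2\in[\frac12,1)$. For small $\delta_0$, (3.1) yields
$$\|\rho^{k+1}\|\le q\|\rho^k\|+C_1\delta d_k+2\|\chi^k\|.$$
Also $\|\rho^0\|+4\|\chi^0\|\le CR$. Define $\pi_0=CR/\delta$ and $\pi_{k+1}=q\pi_k+C_1d_k$. Then (i) follows by induction.

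Let $\hat v=(x^{k+1},y^{k+1},z^{k+1}-\rho^{k+1})$. By the sum rule,
$$\partial\Psi(u^{k+1})=\big(\partial f(x^{k+1})+\nabla_xF(\hat v)-A^\top\nabla_zF(\hat v)\big)\times\{\nabla_yF(\hat v)-\nabla_zF(\hat v)\}.$$
Moving all evaluations of $\nabla F$ in (3.2) and (3.3) to $\hat v$ changes those expressions by at most $C\delta t_k$. By (i), the terms containing $AX_k$, $\rho^k$ or $\rho^{k+1}$ obey the same bound. This proves (ii).

By (ii) and the strong convexity of $\Phi$,
$$\begin{aligned}\langle\gamma^{k+1},w^k-w^{k+1}\rangle&\ge d_k^2-C\delta t_k^2+\vartheta(q\pi_k+C_1d_k)\big((1-q)\pi_k-C_1d_k\big)\\&\ge d_k^2-C\delta t_k^2+\vartheta\big(\tfrac12q(1-q)\pi_k^2-C_2d_k^2\big).\end{aligned}$$
Choose $\vartheta=1/(2C_2)$ and then $\delta_0$ small. This gives the second inequality in (iii). The first is the convexity of $W$. □

**Theorem 3.5.** (Strong convergence) *Under Assumptions 3.1 and 3.2, every run of 3-BPRSM converges to a point of $\Omega^*$. For every $\omega^*\in\Omega^*$,*
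$$\sum_{k\ge0}\|\omega^{k+1}-\omega^k\|\le K_N\|\omega^0-\omega^*\|,$$
*where $K_N$ depends only on $r,s,\beta,\sigma,L_\phi,L,a$ and an upper bound $N$ on $n+m$.*

**Proof.** Lemma 3.4 gives $\|\gamma^{k+1}\|+\|w^{k+1}-w^k\|\le Kt_k$. If $W(p)\le W(w^{k+1})$, then $\langle\gamma^{k+1},p-w^{k+1}\rangle\le0$, and hence
$$\langle-\gamma^{k+1},p-w^k\rangle\ge ct_k^2.$$
This applies to $w^*=(u^*,0)$ and to all $w^j$ with $j>k$. Apply Lemma 2.3 with $\nu_k=-\gamma^{k+1}/\|\gamma^{k+1}\|$ and step bounds $Kt_k$. It yields $\sum_kt_k\le K_NR$.

By Remark 3.3, $\|\omega^{k+1}-\omega^k\|\le Ct_k+\|\chi^k\|$. The length bound follows on letting $R\downarrow\|\omega^0-\omega^*\|$. Since $\rho^k\to0$, $p^k\to0$ and $\chi^k=0$ for $k\ge1$, the limit belongs to $\Omega^*$. □

**Theorem 3.6.** (Convergence rate) *Under Assumptions 3.1 and 3.2, there is $C_*=C_*(r,s)$ such that, for all $k\ge1$ and $\omega^*\in\Omega^*$,*
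$$\Psi(u^k)-\Psi^*+\|\rho^k\|^2\le Kk^{-1+C_*\delta^2}\|\omega^0-\omega^*\|^2,$$
*with $K$ independent of the dimension. The exponent can be replaced by $-1$ if the constant is allowed to depend on $n+m$.*

**Proof.** Put $D_k=\Delta_\Phi(u^*,u^k)$ and $W_k=W(w^k)$. The subgradient inequality, Lemma 3.4(ii) and (2.1) give
$$\Psi(u^{k+1})-\Psi^*\le D_k-D_{k+1}-\tfrac12d_k^2+C\delta t_k\sqrt{D_{k+1}}.\tag{3.4}$$
For $k=0$, the last term is at most $\frac12D_1+\frac14d_0^2+CR^2$ when $\delta_0$ is small. Hence $W_1+D_1\le KR^2$.

By Lemma 3.4(i), we can choose $k_1=k_1(r,s)$ with $\vartheta\pi_{k+1}^2/2\le k_1ct_k^2$. Set $E_k=(k+k_1)W_k+D_k$. For $k\ge1$, Lemma 3.4(iii) and (3.4) give
$$E_{k+1}-E_k\le-ckt_k^2+C\delta t_k\sqrt{D_{k+1}}\le\frac{C_3\delta^2}{k}E_{k+1}.$$
If $C_3\delta_0^2\le\frac12$, then $E_{k+1}\le E_k\exp(2C_3\delta^2/k)$. Thus $E_k\le E_1(ek)^{2C_3\delta^2}$, which proves the first claim.

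For the second claim, the proof of Theorem 3.5 bounds $\sum_kt_k$ and $\sup_k\sqrt{D_k}$ by dimension-dependent multiples of $R$. Summing (3.4) then bounds $\sum_{k\ge1}W_k$ by such a multiple of $R^2$. Since $W_k$ is nonincreasing, $kW_k$ obeys the same bound. □

## 4 Worst-case examples

We first construct a curve that descends a convex function while moving away from a minimizer. We then make 3-BPRSM follow it. Constants in this section may depend on all fixed parameters.

Fix $\eta\in(0,1]$ and set
$$\theta=\eta/20,\qquad\kappa=\eta^2/25,\qquad\mu=1+i\eta.$$
Let $\xi$ be an exponential random variable of mean one. Let $\varpi$ be independent of $\xi$ and uniform on $\{1,i\}$. Let $\mathcal H$ be the corresponding complex $L^2$ space, regarded as a real Hilbert space with $\langle p,q\rangle=\operatorname{Re}\mathbb E[\bar pq]$.

Put $\zeta=\kappa+i\theta\xi$ and $S=\mathbb E|\zeta|^2=\kappa^2+2\theta^2$. From $\mathbb E\xi^j=j!$ we get
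$$\mathbb E[|\zeta|^2\xi]\le3S,\qquad\mathbb E[|\zeta|^2\xi^2]\le12S,\qquad\mathbb E|\zeta|^4\le S/25.\tag{4.1}$$
For $t\ge1$, define
$$U(t)=\varpi t^\zeta,\qquad G(t)=-\mu U'(t),\qquad V(t)=\frac{St^{2\kappa-1}}{1-2\kappa},$$
and let $\ell_t(p)=V(t)+\langle G(t),p-U(t)\rangle$. Then $\|U(t)\|=t^\kappa$, $\|U^{(j)}(t)\|=O(t^{\kappa-j})$ and $V'=\langle G,U'\rangle$.

**Lemma 4.1.** *There is $c_0>0$ such that $\ell_t(0)=-c_0t^{2\kappa-1}$. Moreover, for every $\iota>0$ there is $c>0$ such that*
$$V(t')-\ell_t(U(t'))\ge c\min(t,t')^{2\kappa-1}\quad\text{whenever }|\log(t'/t)|\ge\iota.$$

**Proof.** Direct computation gives
$$c_0=\eta\theta-\kappa-\frac S{1-2\kappa}\ge\eta^2\Big(0.01-\frac{0.0066}{0.92}\Big)>0.$$
It also gives $V(te^w)-\ell_t(U(te^w))=t^{2\kappa-1}D(w)$, where
$$D(w)=\frac{Se^{(2\kappa-1)w}}{1-2\kappa}+c_0+\operatorname{Re}\big(\bar\mu\,\mathbb E[\bar\zeta e^{\zeta w}]\big),\qquad D(0)=0.$$
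Put $\alpha=\arctan(\theta w)$ and $\alpha_0=\arctan\eta$. We use the identities
$$\mathbb E[\xi^je^{i\theta w\xi}]=j!\,(e^{i\alpha}\cos\alpha)^{j+1},\qquad|\mu|\cos\alpha_0=1.$$

If $\alpha\ge\alpha_0/2$, the last term of $D$ equals
$$e^{\kappa w}|\mu|\big[\kappa\cos\alpha\cos(\alpha-\alpha_0)+\theta\cos^2\alpha\sin(2\alpha-\alpha_0)\big]\ge0.$$
Hence $D(w)\ge c_0$.

If $0<\alpha\le\alpha_0/2$, then $|\alpha-\alpha_0|$ and $|3\alpha-\alpha_0|$ are at most $\alpha_0$. Therefore
$$\begin{aligned}D'(w)&=-Se^{(2\kappa-1)w}+e^{\kappa w}|\mu|\big[\kappa^2\cos\alpha\cos(\alpha-\alpha_0)+2\theta^2\cos^3\alpha\cos(3\alpha-\alpha_0)\big]\\&\ge S\big(\cos^3\alpha-e^{(2\kappa-1)w}\big)\ge S\big(e^{-3\theta w}-e^{(2\kappa-1)w}\big)>0.\end{aligned}$$

If $w<0$, then (4.1) and $|e^{i\theta w\xi}-1|\le\theta|w|\xi$ give
$$D'(w)\le S\big(1+3\sqrt2\,\theta|w|-e^{(1-2\kappa)|w|}\big)<0.$$

Thus $D(w)>0$ for $w\ne0$, and $D\ge c_0$ for large $w$. In addition, $e^{(1-2\kappa)w}D(w)\to S/(1-2\kappa)$ as $w\to-\infty$. The claim follows by continuity. □

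The algorithm also evaluates a gradient between its $x$-step and its $y$-step. The operator $\Pi$ in the next lemma accounts for that intermediate point.

**Lemma 4.2.** *Let $L'>0$. Let $\Pi$ be a bounded real-linear operator on $\mathcal H$ such that, along the curve,*
$$\|\Pi U'\|\le\|U'\|,\qquad\tfrac12\|U'\|^2\le\langle\mu U',\Pi U'\rangle\le\|U'\|^2.\tag{4.2}$$
*Suppose that $U_{k+1}-U_k=U'(k)+O(k^{\kappa-2})$ and $U_k-U(k)\to0$. Put*
$$\mathcal P_k=\{U_k+\Pi(U_{k+1}-U_k),\ U_{k+1}\},$$
*and set $\mathcal P_\infty=\{0\}$, $G(\infty)=0$ and $\hat\ell_\infty=0$. Then there are $k_0$, $c>0$ and affine functions $\hat\ell_k$, differing from $\ell_k$ by constants of size $O(k^{2\kappa-2})$, such that*
$$\hat\ell_k(P)-\hat\ell_j(P)\ge\frac{\|G(k)-G(j)\|^2}{2L'}+c\min(j,k)^{-3}\tag{4.3}$$
*for all distinct $j,k\in\{k_0,k_0+1,\ldots,\infty\}$ and all $P\in\mathcal P_k$.*

**Proof.** Summation gives $U_k=U(k)+O(k^{\kappa-1})$. Put $Z_k=U_k+\frac12\Pi(U_{k+1}-U_k)$. Choose affine functions $\hat\ell_k$ with gradient $G(k)$ such that $\hat\ell_{k-1}(Z_k)=\hat\ell_k(Z_k)$. Then
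$$\hat\ell_{k+1}(Z_{k+1})-\hat\ell_k(Z_k)=\langle G(k),Z_{k+1}-Z_k\rangle=V(k+1)-V(k)+O(k^{2\kappa-3}).$$
Fix the common additive constant so that $\hat\ell_k(Z_k)\to0$. Then $\hat\ell_k-\ell_k=O(k^{2\kappa-2})$.

*Nearby indices.* For $P\in\mathcal P_k$, call $P-Z_k$ and $Z_{k+1}-P$ the steps of index $k$. Each equals $\Pi'U'(k)+O(k^{\kappa-2})$ with $\Pi'\in\{\frac12\Pi,\ I-\frac12\Pi\}$.

We have $G'=\mu(1-\zeta)U'/t$, and $\|\mu\zeta U'\|\le\frac{\sqrt2}5\|U'\|$ by (4.1). Hence (4.2) gives
$$\langle G'(t),\Pi'U'(t)\rangle\ge\min\Big\{\frac14-\frac{\sqrt2}{10},\ \frac12-\frac{3\sqrt2}{10}\Big\}St^{2\kappa-3}>0.$$

Since $\|G''(t)\|=O(t^{\kappa-3})$, we can fix $\iota>0$ with the following property. If $k$ is large and $|\log(j/k)|\le\iota$, then
$$\langle G(q)-G(q-1),\text{step}\rangle\ge ck^{2\kappa-3}$$
whenever $q$ and the index of the step both lie between $j$ and $k$.

Now $(\hat\ell_q-\hat\ell_{q-1})(P)=\langle G(q)-G(q-1),P-Z_q\rangle$. For $P\in\mathcal P_k$, decompose $P-Z_q$ into steps. The last expression is then at least $c(k-q+1)k^{2\kappa-3}$ if $q\le k$, and at most $-c(q-k)k^{2\kappa-3}$ if $q>k$. Summing over $q$ gives
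$$\hat\ell_k(P)-\hat\ell_j(P)\ge\tfrac c2(k-j)^2k^{2\kappa-3}.$$
On the other hand, $\|G(k)-G(j)\|^2=O((k-j)^2k^{2\kappa-4})$. So (4.3) holds for large $k_0$.

*Other indices.* If $|\log(j/k)|>\iota$ or one index is $\infty$, put $q=\min(j,k)$. Lemma 4.1 and the formula for $V$ give
$$\hat\ell_k(P)-\hat\ell_j(P)\ge cq^{2\kappa-1}-O(q^{2\kappa-2}).$$
Since $\|G(k)-G(j)\|^2=O(q^{2\kappa-2})$, (4.3) again holds for large $k_0$. □

Write $\bar u^k=\frac1k\sum_{j=1}^ku^j$.

**Theorem 4.3.** (Lower bounds) *Let $\beta,\sigma,L>0$ be arbitrary, and consider either of the following cases.*

(I) *$0<r+s<2$, $A=aI$ with $a>0$, $\phi=\frac\sigma2\|\cdot\|^2$, and*
$$\eta^2=\frac{\beta a^2}{4\sigma+\beta a^2\big(3-4rs/(r+s)\big)}.$$

(II) *$r,s$ are arbitrary, $n=1$, $A=0$, $\phi$ is any kernel satisfying Assumption 3.1(ii), and*
$$\eta=\frac L{24\beta+2L}.$$

*Put $\kappa=\eta^2/25$. There are $c,C>0$ such that, for every sufficiently large $k$, there exist an instance of (1.2) and a point $\omega^0\ne0$ with the following properties:*

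- *$n+m\le C\log^2k$;*
- *$f,g,h,l$ are convex, differentiable and semialgebraic, $\nabla F$ is $L$-Lipschitz, and $0\in\Omega^*$;*
- *the run of 3-BPRSM from $\omega^0$ satisfies*
$$\min\{\Psi(u^1),\ldots,\Psi(u^k),\Psi(\bar u^k)\}-\Psi^*\ge ck^{-1+2\kappa}\|\omega^0\|^2,\qquad\|\omega^k\|\ge ck^\kappa\|\omega^0\|.\tag{4.4}$$

*In separable Hilbert space, there is a single convex instance with $L$-Lipschitz $\nabla F$ and $0\in\Omega^*$ on which one run satisfies (4.4) for all large $k$. In particular, that run is unbounded.*

**Proof.** We first work in Hilbert space, with $b=0$ and $f=h=0$. We number the run from $k_0$.

Given a sequence as in Lemma 4.2, apply Lemma 2.2 to the triples $(P,G(k),\hat\ell_k(P))$ with $P\in\mathcal P_k$ and $k_0\le k\le\infty$. For equal indices, (2.2) is an equality. For distinct indices, it follows from (4.3). We obtain a convex function $\Xi$ with $L'$-Lipschitz gradient such that
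$$\min\Xi=\Xi(0)=0,\qquad\Xi=\hat\ell_k\ \text{ and }\ \nabla\Xi=G(k)\ \text{ on }\mathcal P_k.\tag{4.5}$$

*(Case I)* Let $x,y,z$ be real-valued $L^2$ functions, and identify a pair $(p_1,p_2)$ with $p_1+ip_2\in\mathcal H$. Real $2\times2$ matrices act on such pairs, and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ acts as multiplication by $i$. Put
$$\bar\sigma=\sigma+\beta a^2\Big(1-\frac{rs}\tau\Big),\qquad M=\begin{pmatrix}\bar\sigma&0\\\beta a&\beta\end{pmatrix},\qquad\Sigma=\frac{M+M^\top}2.$$
Since $rs/\tau\le\tau/4<\frac12$, we have $\bar\sigma>\beta a^2/2$. Thus $\Sigma\succ0$ and $\eta=\beta a/(2\sqrt{\det\Sigma})<1$. With $B=\Sigma^{1/2}$,
$$M=B(I+\eta J)B.$$

Let $(\bar X_k,\bar Y_k)=B^{-1}U'(k)$, and consider the linear system
$$\begin{aligned}\rho^{k+1}&=(1-\tau)\rho^k-raX_k,\\(\sigma+\beta a^2)X_k+s\beta a\rho^k&=\bar\sigma\bar X_k,\\aX_k+Y_k+\rho^k-\rho^{k+1}&=a\bar X_k+\bar Y_k.\end{aligned}\tag{4.6}$$
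Substituting $\rho^k=-(ra/\tau)\bar X_k+\varrho_k$ turns the first two equations into
$$X_k=\bar X_k-\frac{s\beta a}{\sigma+\beta a^2}\varrho_k,\qquad\varrho_{k+1}=q\varrho_k+\frac{ra}\tau(\bar X_{k+1}-\bar X_k),$$
where $q=1-\tau\bar\sigma/(\sigma+\beta a^2)<1$.

The forcing term is $O(k^{\kappa-2})$ and its differences are $O(k^{\kappa-3})$. Hence there is a solution with $\varrho_k=O(k^{\kappa-2})$. To obtain it, sum forward if $|q|<1$ and backward from infinity if $q\le-1$, pairing consecutive terms when $q=-1$. Consequently $(X_k,Y_k)=(\bar X_k,\bar Y_k)+O(k^{\kappa-2})$. Let $u^k$ have these increments, and choose its additive constant so that $U_k:=Bu^k$ satisfies $U_k-U(k)\to0$.

Take $\Pi=B\operatorname{diag}(1,0)B^{-1}$. Because $\mathbb E\varpi^2=0$, the real and imaginary parts of $U'$ are orthogonal and have equal norms. Writing $(\bar X,\bar Y)=B^{-1}U'$, we therefore get
$$\|\Pi U'\|^2=\langle\mu U',\Pi U'\rangle=\bar\sigma\|\bar X\|^2=\frac{\bar\sigma\beta}{2\det\Sigma}\|U'\|^2=\frac{1+\eta^2}2\|U'\|^2.$$
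So (4.2) holds. Take $L'=L/\|B\|^2$, $g=0$ and $l(x,y,z)=\Xi(Bu)$. Since $BG(k)=-M(\bar X_k,\bar Y_k)$, (4.5) gives
$$\nabla_xl(x^{k+1},y^k,z^k)=-\bar\sigma\bar X_k,\qquad\nabla_yl(x^{k+1},y^{k+1},z^k)=-\beta(a\bar X_k+\bar Y_k).$$

Set $z^k=\rho^k-ax^k-y^k$ and $\lambda^k=(1-s)\beta\rho^k$. The first equation of (4.6) says that $\lambda^{k+1/2}=\beta\rho^{k+1}$. This is the optimality condition for $z$, and it also gives the last multiplier update. The other two equations are the optimality conditions for $x$ and $y$. All subproblems are strongly convex, so this sequence is the run of Algorithm 1.

*(Case II)* Let $y,z\in\mathcal H$ and $L_0=L/12$. We first construct a convex function $\psi$ with $3L_0$-Lipschitz gradient such that
$$\min\psi=\psi(0)=0,\qquad\nabla\psi(U'(t))=\Gamma(t):=L_0(1+\tfrac i2)U'(t).$$
Set $U'(\infty)=0$, and assign the value $-\int_t^\infty\langle\Gamma,U''\rangle$ to the point $U'(t)$.

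Consider two points of this curve, with chord length $d$ and arc length $\Lambda$. By (4.1),
$$\|U''\|^2\le\Big(1+\frac{12\theta^2}{(1-\kappa)^2}\Big)\Big(\frac{\mathrm d}{\mathrm dt}\|U'\|\Big)^2.$$
Since $\|U'\|$ is monotone, $\Lambda^2\le1.04\,d^2$. The left side of (2.2) is
$$\int_t^{t'}\langle\Gamma(w)-\Gamma(t),U''(w)\rangle\,\mathrm dw\ge\frac{L_0d^2}2-\frac{L_0\Lambda^2}4\ge0.24L_0d^2.\tag{4.7}$$
The right side, for the constant $3L_0$, is $\frac5{24}L_0d^2$, which is smaller. Lemma 2.2 supplies $\psi$.

Now take $\Pi=I$ and $U_{k+1}-U_k=U'(k)$ with $U_k-U(k)\to0$. Take $L'=L/(2\beta+2L_0)$ and define
$$g=(\beta+L_0)\Xi,\qquad l(x,y,z)=\psi(y+z).$$
Both functions have $L/2$-Lipschitz gradients. Put $x^k=0$, $y^k=U_k$, $z^k=-U_k$ and $\lambda^k=0$. Since $(\beta+L_0)\eta=L_0/2$,
$$\nabla g(y^{k+1})+\nabla\psi(y^{k+1}+z^k)+\beta(y^{k+1}+z^k)=0.$$
This is the optimality condition for $y$. The remaining updates hold because $\rho^k=0$ and $\nabla\psi(0)=0$.

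*Estimates.* In both cases $\Psi^*=0$, and $\Psi(u^j)$ is a fixed positive multiple of $\Xi(U_j)$. For large $k_0$ and $j>k_0$, we have $\Xi(U_j)\ge cj^{2\kappa-1}$.

Put $T=k_0+k$. Then $\|U_T\|\sim T^\kappa$. The mean $\bar U$ of $U_{k_0+1},\ldots,U_T$ equals $U(T)/(1+\zeta)+o(T^\kappa)$. By (4.1),
$$\Xi(\bar U)\ge\hat\ell_T(\bar U)=T^{2\kappa-1}\Big(\frac S{1-2\kappa}+\mathbb E\frac{|\zeta|^2(1+\kappa-\eta\theta\xi)}{|1+\zeta|^2}+o(1)\Big)\ge T^{2\kappa-1}\big(S-3\theta S+o(1)\big).$$
After renumbering the run from zero, this proves (4.4) in Hilbert space.

*Reduction of the dimension.* We have $U'(t)=t^{\kappa-1}\varpi\zeta e^{i\xi\theta\log t}$. Cover the range of $\theta\log t$, $1\le t\le T$, by $O(\log T)$ intervals of radius $\frac14$. On each interval, expand the exponential about the center.

Since $\|\xi^j\|=\sqrt{(2j)!}\le2^jj!$, the remainder after $j$ terms has norm $O((j+1)2^{-j})$. Thus $O(\log^2T)$ functions span a space that lies within $T^{-5}$ of every $U'(t)$, $t\le T$. Let $E$ be the complex span of their real and imaginary parts, and let $Q$ be the orthogonal projection onto $E$. Then $Q$ commutes with all real $2\times2$ matrices.

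Keep only the indices $k_0,\ldots,T,\infty$, and replace the data for $\Xi$ by $(QP,QG(j),\hat\ell_j(QP))$. Equal indices still give equality in (2.2). For distinct indices, the left side changes by $O(T^{-4})$ and the right side does not increase. The margin in (4.3) therefore preserves (2.2) for large $T$.

For $\psi$, project the points and gradients with these indices and keep the values. The left side of (2.2) changes by $O(T^{-10})$, whereas (4.7) leaves a margin of at least $cT^{-4}$.

Lemma 2.2 now gives semialgebraic functions on $E$. The relations verified above are linear and commute with $Q$, so the projected sequence is an exact run for the new instance. Its initial point is bounded independently of $T$. It is nonzero, because $0$ is a fixed point. The lower bounds on the values change by $O(T^{-4})$, and $QU_T=U(T)+O(1)$. Hence (4.4) persists. □

**Corollary 4.4.** *Let Assumption 3.2 hold and let $\phi=\frac\sigma2\|\cdot\|^2$. Let $\mathcal G_k$ be the supremum of $(\Psi(u^k)-\Psi^*)/\|\omega^0-\omega^*\|^2$ over all finite-dimensional instances satisfying Assumption 3.1, all $\omega^*\in\Omega^*$ and all $\omega^0\ne\omega^*$. There are $c_*,C_*>0$, depending only on $r,s$, such that*
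$$c\,k^{-1+c_*\delta^2}\le\mathcal G_k\le K\,k^{-1+C_*\delta^2}\quad\text{for all large }k.$$
*Moreover, every valid constant in Theorem 3.5 satisfies $K_N\ge e^{c\sqrt N}$ for large $N$.*

**Proof.** The upper bound is Theorem 3.6. Since $\delta\le1$, Case I of Theorem 4.3 has $\eta^2\ge(a^2\beta/\sigma)/(7+4|rs|/\tau)$, and Case II has $\eta\ge L/(26\beta)$. The case with the larger $\eta$ gives the lower bound. For the last claim, choose $\log k$ to be a small multiple of $\sqrt N$ in the second inequality of (4.4). □

## 5 Concluding remarks

For solvable convex problems and parameters satisfying Assumption 3.2, the convergence of 3-BPRSM in finite dimension needs neither KLP nor a boundedness assumption. The dimension-free $O(1/k)$ rate of two-block splitting, however, cannot be recovered.

The two terms of $\delta^2$ have separate causes. The sweep through three blocks produces the nonsymmetric matrix $M$, which costs order $a^2\beta/\sigma$ in the exponent however small $L$ is. A nonquadratic coupling costs order $L^2/\beta^2$, even when it vanishes on the feasible set.

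The following questions remain open.

(a) What is the exact worst-case exponent? Our bounds determine its distance from $-1$ only up to a factor depending on $r,s$, and we have not optimized the constants.

(b) Does a polynomial loss occur when $l=0$? Both of our examples use a nonseparable objective.

(c) How fast does the best $K_N$ grow? Lemma 2.3 gives an upper bound far above $e^{c\sqrt N}$.
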